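# Optimal Estimation under Differential Privacy: Add-Remove at ε Matches Swap at 2ε in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the add-remove and swap models of pure differential privacy for estimating any smooth function of empirical averages, with error measured in any norm. For a scalar mean, variance or covariance, the two models are known to have the same minimax error in the high-privacy regime. We prove that when the effective dimension $\kappa$ is large, the add-remove error is instead one half of the swap error. Thus the elementary implication from $\varepsilon$-privacy in the add-remove model to $2\varepsilon$-privacy in the swap model has an asymptotic converse: the two optimal errors agree up to a factor $1+O(\sqrt\varepsilon+\kappa^{-1/2})$. The constants are absolute, and the exponent of $\kappa$ is optimal. The upper bound comes from the *Minkowski mechanism*, which extends the Bézier and hourglass mechanisms. Finally, we prove the equivalence at every fixed $\varepsilon$ for means over convex domains and for covariance matrices, and show that it does not extend to all statistics at every $\varepsilon$.

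## 1 Introduction

Mean vectors, covariance matrices and contingency tables are standard summaries of a dataset. They can reveal information about individuals, and differential privacy (DP) is the usual way to limit this leakage (Dwork and Roth, 2014).

DP has two standard versions. The *swap model* hides the replacement of one record and leaves the dataset size public. The *add-remove model* hides the insertion or deletion of one record. A replacement is a deletion followed by an insertion, so an $\varepsilon$-DP mechanism in the add-remove model is $2\varepsilon$-DP in the swap model. No implication holds in the other direction.

Sharp comparisons of the two models are recent. Kulesza et al. (2024) showed that they have the same minimax constant for a scalar mean at the same $\varepsilon$. Takakura, Liew and Hasegawa (2025) asked whether the add-remove model is harder for a variance or a covariance. Using their Bézier mechanism, they again found equal constants in the high-privacy regime. Both works compute the optimal error in each model separately, which is out of reach for most vector-valued statistics.

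This leads to the following question: *For a general statistic, which budget in the swap model gives the same accuracy as budget $\varepsilon$ in the add-remove model?*

We show that in the high-privacy regime the answer is $2\varepsilon$ for every smooth statistic that is much harder than a single scalar query. Let $\mathcal E^{\rm ar}_\varepsilon$ and $\mathcal E^{\rm sw}_\varepsilon$ be the optimal normalized root mean squared errors for large datasets. Let $\Delta$ be the normalized swap sensitivity, and put $\kappa=\varepsilon\mathcal E^{\rm sw}_\varepsilon/\Delta$. Then, for $\varepsilon\le 1/64$,

$$\mathcal E^{\rm sw}_{2\varepsilon}\ \le\ \mathcal E^{\rm ar}_{\varepsilon}\ \le\ \bigl(1+C\sqrt\varepsilon+C\kappa^{-1/2}\bigr)\,\mathcal E^{\rm sw}_{2\varepsilon}, \tag{1}$$

where $C$ does not depend on the statistic, the domain, the dimension or the norm. At equal budgets, the mean squared error in the add-remove model is therefore asymptotically one quarter of that in the swap model.

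Our main results are as follows.

- We prove (1) and show that $\kappa^{-1/2}$ cannot be improved. For every smooth statistic, including those with small $\kappa$, the add-remove model is no harder than the swap model up to a factor $1+O(\sqrt\varepsilon)$.
- We introduce the Minkowski mechanism and prove a lower bound that matches its leading constant. The construction also turns log-concave swap mechanisms, such as Laplace and $K$-norm mechanisms, into add-remove mechanisms with asymptotically half the error.
- We extend the equivalence to every fixed budget under either of two conditions, and show that some condition is necessary. For the covariance matrix of data in $[0,1]^p$, the ratio of minimax mean squared errors tends to $1/4$ as $p\to\infty$, for every $\varepsilon$.

### 1.1 Other Related Work

**Estimation in the Add-Remove Model.** Takakura (2026) found the sharp local minimax constants of the scalar mean, variance and covariance, using a pilot estimate and the influence function. Our Lemmas 3.2 and 4.1 are vector versions of those reductions. Fitzsimons et al. (2024) and Harini S and Tandon (2026) use simplex encodings for means and regression. Kamath et al. (2023) give a generic conversion from the swap model without optimizing constants.

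The closest precedent for the factor four is Lebeda (2025), who obtains it for Gaussian noise on $[0,1]^d$ by correlating the coordinates. It is also familiar from the Laplace mechanism for histograms. These statements concern particular mechanisms for particular queries. We are not aware of an earlier general comparison of the optimal errors with sharp constants.

**Optimal Noise.** Geng and Viswanath (2014) found the optimal scalar noise, and we use their idea of averaging a mechanism over translations. Hardt and Talwar (2010) introduced the $K$-norm mechanism and volume lower bounds, which do not determine leading constants in general. Mixtures of uniform distributions on growing bodies underlie that mechanism and the staircase mechanisms of Kulesza et al. (2025). Joseph and Yu (2024) construct $K$-norm mechanisms for several add-remove sensitivity polytopes.

### 1.2 Notation

We fix a norm $\|\cdot\|$ on $\mathbb R^d$ with closed unit ball $B$, and write $|\cdot|$ for the Euclidean norm. For a random vector, $\operatorname{err}(Z)=(\mathbb E\|Z\|^2)^{1/2}$. We write $\partial_tu=\langle\nabla u,t\rangle$.

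For a compact set $A$, let $\operatorname{rad}(A)=\max_{a\in A}\|a\|$ and $\sigma_A(y)=\max_{a\in A}\langle a,y\rangle$. We call $A$ symmetric if $A=-A$, and set $A\pm A'=\{a\pm a':a\in A,\ a'\in A'\}$. For a convex body $X$ with outer unit normal $\nu$, let $P_A(X)=\int_{\partial X}\sigma_A(\nu)$.

## 2 Problem Setting

A dataset $D$ is a nonempty finite multiset in a compact metric space $\mathcal X$. We consider statistics

$$f(D)=g(\theta(D)),\qquad \theta(D)=\frac1{|D|}\sum_{x\in D}\varphi(x),$$

where $\varphi:\mathcal X\to\mathbb R^m$ is continuous and $g:\mathbb R^m\to\mathbb R^d$ is continuously differentiable. This covers all workloads of normalized linear queries on a finite domain, as well as centered moments and covariance matrices.

**Definition 2.1 (Differential privacy).** An estimator $\hat f$ is $\varepsilon$-DP if $\Pr[\hat f(D)\in A]\le e^\varepsilon\Pr[\hat f(D')\in A]$ for all neighbors $D,D'$ and all measurable $A$. Neighbors are defined in one of two ways.

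- **Swap model (sw):** $D'$ results from replacing one record of $D$.
- **Add-remove model (ar):** $D'$ results from inserting or deleting one record.

Let $\mathcal M=\operatorname{conv}\varphi(\mathcal X)$ and fix a nonempty compact set $\Theta\subseteq\mathcal M$. For $\bullet\in\{{\rm sw},{\rm ar}\}$, the optimal error is

$$\mathcal E^\bullet_\varepsilon=\inf_{\hat f\ \varepsilon\text{-DP}}\ \inf_{n_0,\ \delta>0}\ \sup_{\substack{|D|\ge n_0\\ \operatorname{dist}(\theta(D),\Theta)\le\delta}}|D|\operatorname{err}\bigl(\hat f(D)-f(D)\bigr).$$

For $\Theta=\mathcal M$, its square is the asymptotic normalized minimax risk of Takakura et al. (2025). For a single point $\Theta=\{\theta\}$, it is an instance-wise error. Our bounds hold for every $\Theta$.

The influence of a record is $\psi_\theta(x)=g'(\theta)(\varphi(x)-\theta)$. Put

$$S_\theta=\psi_\theta(\mathcal X),\qquad K_\theta=\operatorname{conv}S_\theta,\qquad T^{\rm ar}_\theta=S_\theta\cup-S_\theta,\qquad T^{\rm sw}_\theta=S_\theta-S_\theta .$$

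Let $\Delta=\sup_{\theta\in\Theta}\operatorname{rad}(T^{\rm sw}_\theta)$, and assume $\Delta>0$. Since $\theta\in\mathcal M$, we have $0\in K_\theta$. Hence $\operatorname{rad}(K_\theta)\le\Delta$ and

$$\tfrac12(K_\theta-K_\theta)\ \subseteq\ \operatorname{conv}T^{\rm ar}_\theta\ \subseteq\ K_\theta-K_\theta=\operatorname{conv}T^{\rm sw}_\theta. \tag{2}$$

We call $\kappa=\varepsilon\mathcal E^{\rm sw}_\varepsilon/\Delta$ the *effective dimension*. It compares the optimal error with the scale $\Delta/\varepsilon$ of a single Laplace query. For small $\varepsilon$ and the Euclidean norm, it has order $d$ for a mean in $[0,1]^d$ and order $\sqrt d$ for a histogram with $d$ cells.

## 3 Lower Bound for General Statistics

We first reduce arbitrary estimators to additive noise.

**Definition 3.1.** Let $T$ be symmetric and compact. A random vector $Z$ is *$\varepsilon$-private for $T$* if $\Pr[Z+t\in A]\le e^\varepsilon\Pr[Z\in A]$ for all $t\in T$ and measurable $A$. Let $v_\varepsilon(T)$ be the infimum of $\operatorname{err}(Z)$ over such $Z$.

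**Lemma 3.2.** In both models, $\mathcal E^\bullet_\varepsilon\ge\sup_{\theta\in\Theta}v_\varepsilon(T^\bullet_\theta)$.

The proof is in Appendix B.1. The set $T$ may be finite, so that private noise can live on a lattice. For small $\varepsilon$ this gives almost no advantage, however large the dimension is.

**Definition 3.3.** Let $\mathcal W(T)$ consist of the random vectors whose density $w$ is positive, smooth and bounded, has bounded derivatives of every order, and satisfies $|\partial_tw|\le w$ for all $t\in T$. Let $\ell(T)=\inf_{W\in\mathcal W(T)}\operatorname{err}(W)$.

The quantity $\ell(T)$ depends only on $\operatorname{conv}T$. It is monotone in $T$, and $\ell(aT)=a\,\ell(T)$ for $a>0$.

**Theorem 3.4 (Dimension-free high-privacy limit).** For every symmetric compact $T$ and every $\varepsilon>0$,

$$(1-4\sqrt\varepsilon)\,\ell(T)\le\varepsilon\,v_\varepsilon(T)\le\ell(T).$$

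The proof is in Appendix B.2. It smooths a given noise with three scaled copies of a nearly optimal smooth noise. We next bound the error by an isoperimetric quantity.

**Definition 3.5.** For symmetric compact convex $T$, the anisotropic Cheeger constant of $B$ is

$$h(T)=\inf_u\frac{\int\sigma_T(\nabla u)}{\int u},$$

where $u$ ranges over nonzero, nonnegative Lipschitz functions on $\mathbb R^d$ supported in $B$.

**Theorem 3.6 (Lower bound).** If $T$ is symmetric, compact and convex with $\operatorname{rad}(T)\le\Delta$, then for every $\varepsilon>0$,

$$\varepsilon\,v_\varepsilon(T)\ge h(T)-\sqrt{\pi h(T)\Delta/2}-2\varepsilon\Delta .$$

The proof is in Appendix B.3. Letting $\varepsilon\to0$, using Theorem 3.4, and solving the resulting quadratic inequality gives

$$\sqrt{h(T)}\le\sqrt{\ell(T)}+\sqrt{\pi\Delta/2}. \tag{3}$$

## 4 Optimal Mechanism for Swap Model

The bound of Lemma 3.2 can be approached by linearizing $f$ at a pilot estimate, as in Takakura (2026). We state the procedure for both models because Section 5 reuses it.

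> **Algorithm 1: Two-Phase Estimation**
>
> **Input:** a dataset $D$ of size $n$, budgets $\varepsilon'<\varepsilon$, a finite set $\Theta_0\subseteq\Theta$, and for each $\theta_0\in\Theta_0$ a noise $Z_{\theta_0}$ that is $\varepsilon'$-private for $T^\bullet_{\theta_0}$.
>
> 1. Release $(n+\xi_0,\ n\theta(D)+\xi_1)$ by the Laplace mechanism with budget $\varepsilon-\varepsilon'$.
> 2. Set $\tilde n=\max\{1,n+\xi_0\}$. Let $\tilde\theta$ be the Euclidean projection of $(n\theta(D)+\xi_1)/\tilde n$ onto $\mathcal M$, and let $\theta_0\in\Theta_0$ be nearest to $\tilde\theta$.
> 3. Release $Y=\sum_{x\in D}\psi_{\theta_0}(x)+Z_{\theta_0}$.
> 4. Output $g(\tilde\theta)-g'(\theta_0)(\tilde\theta-\theta_0)+Y/\tilde n$.

The algorithm is $\varepsilon$-DP by adaptive composition.

**Lemma 4.1.** In both models, $\mathcal E^\bullet_\varepsilon\le\sup_{\theta\in\Theta}v_{\varepsilon'}(T^\bullet_\theta)$ for all $0<\varepsilon'<\varepsilon$.

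The proof is in Appendix C.1. Combining it with Lemma 3.2 and Theorem 3.4, and letting $\varepsilon'\uparrow\varepsilon$, gives the following.

**Proposition 4.2.** Let $L^\bullet=\sup_{\theta\in\Theta}\ell(T^\bullet_\theta)$. Then $(1-4\sqrt\varepsilon)L^\bullet\le\varepsilon\,\mathcal E^\bullet_\varepsilon\le L^\bullet$.

In particular, Algorithm 1 with smooth noise for $K_\theta-K_\theta$ is optimal in the swap model up to a factor $1+O(\sqrt\varepsilon)$.

## 5 Optimal Mechanism for Add-Remove Model

By (2), we have $L^{\rm sw}/2\le L^{\rm ar}\le L^{\rm sw}$. We aim to reach the lower end of this interval.

A first attempt is to translate $K$ into $\frac12(K-K)$, reuse the swap noise at half scale, and undo the translation with a noisy count. This requires $K$ to be centrally symmetric. For a $d$-dimensional simplex, the smallest multiple of $K-K$ containing a translate of $K$ is $\frac d{d+1}(K-K)$, so almost nothing is gained. We instead use the symmetry of the norm $\|\cdot\|$.

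### 5.1 Minkowski Mechanism

Let $K$ be a compact convex set with more than one point. A *core* is a symmetric convex body $X$. Its *cost* is the scale-invariant quantity

$$c(X)=\operatorname{rad}(X)\,\frac{P_{K-K}(X)}{\operatorname{vol}(X)}.$$

> **Algorithm 2: Minkowski Mechanism**
>
> **Input:** records $s_1,\dots,s_n\in K$, a budget $\varepsilon$, and a core $X$.
>
> 1. Draw $(I,J)\in[0,\infty)^2$ with density proportional to $e^{-\varepsilon(i+j)}\operatorname{vol}(X+iK-jK)$.
> 2. Draw $Z$ uniformly from $X+IK-JK$.
> 3. Output the noisy sum $\sum_ls_l+Z$ and the noisy count $n+I-J$.

If $K$ is the simplex of Bernstein control points of the moment curve and $X$ shrinks to a point, this is the Bézier mechanism. If $K=[0,1]$ and $i,j$ are restricted to integers, it is the hourglass mechanism of Kulesza et al. (2024). The sets $iK-jK$ are dilated sections of a body studied by Rogers and Shephard (1958).

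**Theorem 5.1 (Privacy and utility).** Algorithm 2 is $\varepsilon$-DP in the add-remove model, and $Z$ is $\varepsilon$-private for $K\cup-K$. After a suitable dilation of $X$,

$$\operatorname{err}(Z)\le\frac1{2\varepsilon}\Bigl(\sqrt{c(X)}+\sqrt{5\operatorname{rad}(K)}\Bigr)^2 .$$

The proof is in Appendix D.1. The factor $\frac12$ arises as follows. Because $X$ is symmetric, its volume initially grows at the same rate under $K$ and under $-K$. Each rate is half of the rate under $K-K$. Because $X$ is convex, the Brunn–Minkowski inequality prevents the logarithmic growth rate from increasing later.

### 5.2 Choice of the Core

Requiring symmetry and convexity loses nothing against the lower bound.

**Lemma 5.2.** The infimum of $c(X)$ over all cores is at most $h(K-K)$.

This is a form of the convexity of Cheeger sets (Caselles et al., 2008; Kawohl and Novaga, 2008). Appendix D.2 derives it by the method of the latter paper. With Theorem 5.1, it gives

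$$v_\varepsilon(K\cup-K)\le\frac1{2\varepsilon}\Bigl(\sqrt{h(K-K)}+\sqrt{5\operatorname{rad}(K)}\Bigr)^2. \tag{4}$$

This also holds trivially for $K=\{0\}$. A core can alternatively be read off from an existing swap mechanism.

**Proposition 5.3 (Conversion of swap mechanisms).** Suppose that $0\in K$ and $\operatorname{rad}(K-K)\le\Delta$. Let $W$ have an even, positive, log-concave density $w$, and suppose that $W/\varepsilon$ is $\varepsilon$-private for $K-K$ for every $\varepsilon>0$. Then some dilate of a set $\{w\ge s\}\cap\rho B$ is a core for which Algorithm 2 satisfies

$$\operatorname{err}(Z)\le\frac1{2\varepsilon}\Bigl(\sqrt{\operatorname{err}(W)}+3.5\sqrt\Delta\Bigr)^2.$$

The proof is in Appendix D.3. The original swap mechanism has error $\operatorname{err}(W)/\varepsilon$. When $\operatorname{err}(W)\gg\Delta$, the conversion halves this error and also protects the dataset size. This holds for every $n$ and every $\varepsilon$.

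### 5.3 Comparison of the Two Models

We now state the main result.

**Theorem 5.4.** For every statistic in Section 2, every norm, every $\Theta$ and every $0<\varepsilon<1/16$,

$$\frac{1-4\sqrt\varepsilon}{2}\ \le\ \frac{\mathcal E^{\rm ar}_\varepsilon}{\mathcal E^{\rm sw}_\varepsilon}\ \le\ \frac1{1-4\sqrt\varepsilon}\,\min\left\{1,\ \frac12\Bigl(1+\frac{3.5}{\sqrt\kappa}\Bigr)^2\right\}.$$

Moreover, (1) holds for $\varepsilon\le1/64$ with an absolute constant $C$.

The proof is in Appendix D.4. As $\varepsilon\to0$, the ratio lies in $[1/2,1]$. The scalar mean, variance and covariance have minimax ratio $1$, so they are the least favorable statistics for the add-remove model. Every sequence of problems with $\varepsilon\to0$ and $\kappa\to\infty$ has ratio tending to $1/2$, and the rate in $\kappa$ is sharp.

**Proposition 5.5.** For all large $k$, there is a mean estimation problem for which $\lim_{\varepsilon\to0}\kappa$ is of order $k$ and

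$$\lim_{\varepsilon\to0}\frac{\mathcal E^{\rm ar}_\varepsilon}{\mathcal E^{\rm sw}_\varepsilon}\ge\frac12+\frac1{10\sqrt k}.$$

The proof is in Appendix D.5.

## 6 Extension to General Privacy Budgets

A small budget was needed only to pass from a sensitivity set to its convex hull. Gaussian smoothing gives a second way to do this. Let $G(T)$ be the infimum of $\operatorname{err}(\Gamma)$ over centered Gaussian vectors $\Gamma$ with nonsingular covariance $\Sigma$ satisfying $t^\top\Sigma^{-1}t\le1$ for all $t\in T$.

**Lemma 6.1.** For symmetric compact $T$ and all $\varepsilon,\eta>0$,

$$v_\varepsilon(T)\ge v_{\varepsilon+\eta}(\operatorname{conv}T)-G(T)/\sqrt{2\eta}.$$

**Theorem 6.2 (Equivalence at any budget).** Let $H=\sup_{\theta\in\Theta}h(K_\theta-K_\theta)$ and $G=\sup_{\theta\in\Theta}G(T^{\rm sw}_\theta)$. For any $\varepsilon>0$, put

$$\gamma=\sqrt{\Delta/H}+\varepsilon\Delta/H+(\varepsilon G^2/H^2)^{1/3}.$$

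Then

$$\frac H{2\varepsilon}(1-4\gamma)\le\mathcal E^{\rm sw}_{2\varepsilon}\le\mathcal E^{\rm ar}_\varepsilon\le\frac H{2\varepsilon}\bigl(1+\sqrt5\,\gamma\bigr)^2 .$$

If every $S_\theta$ is convex, the last term of $\gamma$ may be omitted.

Both proofs are in Appendix E.1. At fixed $\varepsilon$, the two errors are thus asymptotically equal in two cases with $H/\Delta\to\infty$. The first is mean estimation over convex domains. The second is any statistic for which $G/H\to0$, meaning that pure DP needs much more noise than the Gaussian mechanism. The covariance matrix belongs to the second case.

**Corollary 6.3 (Covariance matrix).** Let $f$ be the centered covariance matrix of records in $[0,1]^p$, with the Frobenius norm. If $p\to\infty$ and $\varepsilon=o(p)$, then, uniformly in $\Theta$,

$$\left(\frac{\mathcal E^{\rm ar}_\varepsilon}{\mathcal E^{\rm sw}_\varepsilon}\right)^2=\frac14+O\bigl(p^{-3/4}+(\varepsilon/p)^{1/3}\bigr).$$

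The proof is in Appendix E.2. At a large fixed budget, $\kappa\to\infty$ alone is not sufficient.

**Proposition 6.4.** For every sufficiently large $\varepsilon$, there is a sequence of histogram problems, with norms induced by inner products, such that $\kappa\to\infty$ and $\mathcal E^{\rm ar}_\varepsilon\ge1.001\,\mathcal E^{\rm sw}_{2\varepsilon}$.

The proof is in Appendix E.3.

## 7 Conclusion

In the high-privacy regime, budget $\varepsilon$ in the add-remove model and budget $2\varepsilon$ in the swap model give asymptotically the same optimal error for all smooth statistics of large effective dimension. The equality at equal budgets known for scalar statistics requires bounded effective dimension.

As in those scalar results, our lower bounds let the dataset size tend to infinity with the statistic fixed. We do not claim that an optimal core can be computed efficiently. We also leave open whether $\mathcal E^{\rm ar}_\varepsilon\le\mathcal E^{\rm sw}_\varepsilon$ holds exactly for every statistic and every $\varepsilon$.

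## Appendix A. Auxiliary Results

We quote two known results.

**Lemma A.1 (Brunn–Minkowski; Schneider, 2014).** For a convex body $X$ and a compact convex set $A$, the function $s\mapsto\log\operatorname{vol}(X+sA)$ is concave on $[0,\infty)$. Its right derivative at $0$ is $P_A(X)/\operatorname{vol}(X)$.

**Lemma A.2 (Belloni et al., 2003; Mosconi et al., 2024, Theorem 1.1).** Let $d\ge2$ and $p>1$, and let $\Omega\subset\mathbb R^d$ be bounded, open and convex. Let $F$ be a norm that is smooth away from the origin and has a strongly convex unit ball. The infimum

$$\Lambda_p=\inf_{0\ne u\in W^{1,p}_0(\Omega)}\frac{\int F(\nabla u)^p}{\int|u|^p}$$

is attained by a positive log-concave function, and the minimizer is unique up to a scalar.

We also use the coarea formula. For symmetric $T$ and a compactly supported $u\ge0$ with convex superlevel sets, $\int_0^\infty P_T(\{u>s\})\,ds$ is the $\sigma_T$-total variation of $u$. For $u\in W^{1,1}(\mathbb R^d)$, this equals $\int\sigma_T(\nabla u)$.

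**Lemma A.3.** If $U$ has density $u\in W^{1,1}(\mathbb R^d)$, then $\int|\partial u/\partial z_l|\ge1/(2\,\mathbb E|U_l|)$ for each coordinate $l$.

*Proof.* Let $M$ be the supremum of the density of $U_l$. The integral is at least the total variation of that density, which is at least $2M$. A density bounded by $M$ has first absolute moment at least $1/(4M)$. ∎

In particular, $h(T)>0$ whenever $T\ne\{0\}$.

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 3.2

Fix $\theta\in\Theta$. Let $\hat f$ be $\varepsilon$-DP with normalized error at most $e_0$ on all sufficiently large datasets with $\theta(D)$ near $\Theta$. Choose datasets $D_n$ of size $n$ with $\theta(D_n)\to\theta$. For an integer $k$ and $a\in\{0,\dots,k\}^k$, define $D_{n,a}$ as follows.

- In the add-remove model, take a dense sequence $(x_j)$ in $\mathcal X$. Add $a_j$ copies of $x_j$ to $D_n$ for each $j\le k$. Put $t_j=\psi_\theta(x_j)$.
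- In the swap model, take a dense sequence $(x_j,y_j)$ in $\mathcal X^2$. Add $a_j$ copies of $x_j$ and $k-a_j$ copies of $y_j$ for each $j\le k$. Put $t_j=\psi_\theta(x_j)-\psi_\theta(y_j)$.

In each case, $D_{n,a}$ and $D_{n,a+e_j}$ are neighbors, where $e_j$ is the $j$th unit vector. Since $g$ is continuously differentiable, for fixed $k$,

$$t_{n,a,j}:=n\bigl(f(D_{n,a+e_j})-f(D_{n,a})\bigr)\longrightarrow t_j .$$

Choose $n=n(k)$ so large that all these vectors are within $1/k$ of their limits and the error bound applies to every $D_{n,a}$. Set $Z_a=n(\hat f(D_{n,a})-f(D_{n,a}))$. Then $\operatorname{err}(Z_a)\le e_0$. For a bounded Lipschitz function $u\ge0$, privacy gives

$$e^{-\varepsilon}\,\mathbb Eu(Z_a)\le\mathbb Eu(Z_{a+e_j}+t_{n,a,j})\le e^{\varepsilon}\,\mathbb Eu(Z_a).$$

Average over $A$ uniform on $\{0,\dots,k-1\}^k$. The laws of $A$ and $A+e_j$ are at total variation distance $1/k$. Hence the averaged middle term is $\mathbb Eu(Z_A+t_j)+O_u(1/k)$.

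The laws of $Z_A$ are tight. A subsequence converges weakly as $k\to\infty$ to some $Z$ with $\operatorname{err}(Z)\le e_0$, and

$$e^{-\varepsilon}\,\mathbb Eu(Z)\le\mathbb Eu(Z+t_j)\le e^\varepsilon\,\mathbb Eu(Z)\qquad\text{for all }j.$$

Translating $u$ gives the same inequalities for $-t_j$. Continuity extends them to all of $T^\bullet_\theta$. Nonnegative bounded Lipschitz functions determine the order of measures, so $Z$ is $\varepsilon$-private for $T^\bullet_\theta$. ∎

### B.2 Proof of Theorem 3.4

For small $a>0$, the density proportional to $\exp(-a\sqrt{1+|z|^2})$ belongs to $\mathcal W(T)$, so $\ell(T)<\infty$. If $W\in\mathcal W(T)$, integrating $|\partial_t\log w|\le1$ shows that $W/\varepsilon$ is $\varepsilon$-private. This proves the upper bound.

For the lower bound, we may assume $\varepsilon\le1$. Put $\delta=\sqrt\varepsilon$. Let $Z$ be $\varepsilon$-private for $T$, and let $W_1,W_2,W_3$ be copies of some $W\in\mathcal W(T)$, all four independent. Let $F$ be the density of

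$$Y=Z+(W_1+W_2+W_3)/\delta .$$

The density $w_\delta$ of $W/\delta$ satisfies $|\partial_tw_\delta|\le\delta w_\delta$. Placing derivatives on separate convolution factors gives

$$|\partial_tF|\le\delta F,\qquad|\partial_t^3F|\le\delta^3F .$$

In particular, $F(z+st)\le e^\delta F(z)$ for $|s|\le1$. The privacy of $Z$ gives $e^{-\varepsilon}F(z)\le F(z\pm t)\le e^\varepsilon F(z)$. By Taylor's formula,

$$
\begin{aligned}
|\partial_tF(z)|&\le\tfrac12|F(z+t)-F(z-t)|+\tfrac16\sup_{|s|\le1}|\partial_t^3F(z+st)|\\
&\le\bigl(\sinh\varepsilon+\tfrac e6\delta^3\bigr)F(z)\ \le\ \varepsilon(1+\delta)F(z).
\end{aligned}
$$

Thus $\varepsilon(1+\delta)Y\in\mathcal W(T)$. Using the triangle inequality and taking the infimum over $W$,

$$\ell(T)\le(1+\delta)\bigl(\varepsilon\operatorname{err}(Z)+3\delta\,\ell(T)\bigr).$$

Since $(1+\delta)^{-1}-3\delta\ge1-4\delta$, the claim follows. ∎

### B.3 Proof of Theorem 3.6

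Write $h=h(T)$ and assume $h>0$. Let $Z$ be $\varepsilon$-private for $T$. After adding an arbitrarily small independent Gaussian vector, $Z$ has a smooth positive density $w$ with $w(z+t)\le e^\varepsilon w(z)$ for $t\in T$. Let $\Phi(\rho)=\Pr[\|Z\|\le\rho]$.

**One step.** Fix $\rho>0$ and a Lipschitz cutoff $0\le\chi\le1$ supported in $\rho B$. Put $u=w\chi$ and

$$u_s(z)=\max_{t\in T}u(z+st).$$

This function is Lipschitz in $(s,z)$. For $s\le1$, it is supported in $(\rho+\Delta)B$. Convexity of $T$ gives $u_{s+s'}=(u_s)_{s'}$. Therefore its right derivative in $s$ is $\sigma_T(\nabla u_s(z))$ wherever $u_s$ is differentiable. By dominated convergence and a rescaling of Definition 3.5,

$$\frac{d^+}{ds}\int u_s=\int\sigma_T(\nabla u_s)\ge\frac h{\rho+\Delta}\int u_s\qquad(0\le s<1).$$

Hence $\int u_1\ge e^{h/(\rho+\Delta)}\int u$. On the other hand, $u_1\le e^\varepsilon w\,\mathbf 1_{(\rho+\Delta)B}$. Letting $\chi$ increase to $1$ on the interior of $\rho B$, we obtain

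$$\Phi(\rho)\le\exp\Bigl(\varepsilon-\frac h{\rho+\Delta}\Bigr)\,\Phi(\rho+\Delta).$$

**Iteration.** Put $r=h/\varepsilon$ and $\beta=\varepsilon^2\Delta/h$. When $\rho+\Delta=r-j\Delta$ with $j\ge0$, the exponent above is at most $-\beta j$. Thus $\Phi(r-j\Delta)\le e^{-\beta j(j-1)/2}$ for all integers $j\ge0$. This is trivial when $r-j\Delta\le0$. Consequently,

$$r-\mathbb E\|Z\|\le\int_0^r\Phi\le\Delta\sum_{j\ge0}e^{-\beta j(j-1)/2}\le\Delta\Bigl(2+\sqrt{\frac\pi{2\beta}}\Bigr).$$

Multiply by $\varepsilon$ and use $\operatorname{err}(Z)\ge\mathbb E\|Z\|$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 4.1

Let $v$ be the stated supremum, and fix $\tau>0$. Take a finite $\tau$-net $\Theta_0$ of $\Theta$ and noises with $\operatorname{err}(Z_{\theta_0})\le v+\tau$. Consider a dataset of size $n$ whose mean $\theta=\theta(D)$ is within $\tau$ of $\Theta$. The error of Algorithm 1 equals

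$$\bigl[g(\tilde\theta)-g(\theta)-g'(\theta_0)(\tilde\theta-\theta)\bigr]+\Bigl(\frac n{\tilde n}-1\Bigr)g'(\theta_0)(\theta-\theta_0)+\frac{Z_{\theta_0}}{\tilde n}.$$

Let $\omega$ be the modulus of continuity of $g'$ on $\mathcal M$, and write $\xi=(\xi_0,\xi_1)$. Constants $C$ in this proof depend only on $g$, $\varphi$ and the norm.

Suppose that $|\xi|\le\sqrt n$ and $n$ is large. Then $\tilde n=n+\xi_0$ and $|\tilde\theta-\theta|\le C|\xi|/n\le\tau$. Both $\theta$ and $\tilde\theta$ lie within $4\tau$ of $\theta_0$. Hence

$$n\|\hat f(D)-f(D)\|\le C\bigl(\omega(4\tau)+\tau\bigr)|\xi|+\frac{\|Z_{\theta_0}\|}{1-n^{-1/2}}.$$

When $|\xi|>\sqrt n$, the left side is at most $Cn^2+n\|Z_{\theta_0}\|$. The probability of this event decays faster than every power of $n$. Given $\xi$, the second moment of $\|Z_{\theta_0}\|$ is at most $(v+\tau)^2$. Letting $n\to\infty$ gives

$$\mathcal E^\bullet_\varepsilon\le v+\tau+C\bigl(\omega(4\tau)+\tau\bigr)(\mathbb E|\xi|^2)^{1/2}.$$

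The law of $\xi$ does not depend on $\tau$, so we may let $\tau\to0$. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 5.1

**Privacy.** The triple $(Z,I,J)$ has density proportional to

$$\pi(z,i,j)=e^{-\varepsilon(i+j)}\,\mathbf 1\{i,j\ge0,\ z\in X+iK-jK\}.$$

This is integrable because the volume grows polynomially. For $s\in K$, convexity gives $iK+s\subseteq(i+1)K$. Therefore

$$\pi(z+s,i+1,j)\ge e^{-\varepsilon}\pi(z,i,j),\qquad\pi(z-s,i,j+1)\ge e^{-\varepsilon}\pi(z,i,j).$$

Integrating over lines on which $i-j$ is constant shows that $(Z,I-J)$ is $\varepsilon$-private for the shifts $\pm(s,1)$. Both privacy claims follow.

**Utility.** Symmetry of $X$ gives $P_K(X)=P_{-K}(X)=\frac12P_{K-K}(X)$. Put $\lambda=P_K(X)/\operatorname{vol}(X)$. By dilating $X$, we can give $\lambda$ any value in $(0,\varepsilon)$. Then $\operatorname{rad}(X)=c(X)/(2\lambda)$.

Let $R=I+J$ and $\alpha=I/R$, and put $A_\alpha=\alpha K-(1-\alpha)K$. Support functions are additive, so $P_{A_\alpha}(X)=\lambda\operatorname{vol}(X)$ for every $\alpha$. Given $\alpha$, the density of $R$ is proportional to

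$$r\,e^{-(\varepsilon-\lambda)r}\cdot e^{-\lambda r}\operatorname{vol}(X+rA_\alpha).$$

The second factor is nonincreasing by Lemma A.1. Thus $R$ is stochastically dominated by a Gamma variable with shape $2$ and rate $\varepsilon-\lambda$, and $\mathbb ER^2\le6/(\varepsilon-\lambda)^2$. Since $\|Z\|\le\operatorname{rad}(X)+R\operatorname{rad}(K)$,

$$\operatorname{err}(Z)\le\frac{c(X)}{2\lambda}+\frac{\sqrt6\,\operatorname{rad}(K)}{\varepsilon-\lambda}.$$

The minimum of $a/\lambda+b/(\varepsilon-\lambda)$ is $(\sqrt a+\sqrt b)^2/\varepsilon$. Since $2\sqrt6<5$, the bound follows. ∎

### D.2 Proof of Lemma 5.2

Write $T=K-K$. If $d=1$, the core $X=B$ works because $\int|u'|\ge2\max u$.

Let $d\ge2$ and $h'>h(T)$. Choose an admissible $u$ with $\int\sigma_T(\nabla u)<h'\int u$. Approximate $T$ from outside by a smooth, strongly convex, symmetric body. Its support function is a norm $F\ge\sigma_T$ as in Lemma A.2, and for a close enough approximation $\int F(\nabla u)<h'\int u$.

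Take $\Omega=\operatorname{int}B$. Using $u$ as a test function gives $\limsup_{p\downarrow1}\Lambda_p<h'$. Fix $p>1$ with $p\Lambda_p^{1/p}<h'$.

The positive minimizer $u_p$ is log-concave, and uniqueness makes it even. Extend $w=u_p^p$ by zero, so that $w\in W^{1,1}(\mathbb R^d)$. Hölder's inequality gives

$$\int\sigma_T(\nabla w)\le p\int u_p^{p-1}F(\nabla u_p)\le p\Lambda_p^{1/p}\int w<h'\int w.$$

By the coarea formula, some superlevel set $X$ of positive volume satisfies $P_T(X)<h'\operatorname{vol}(X)$. Its closure is a symmetric convex body in $B$, so its cost is below $h'$. ∎

### D.3 Proof of Proposition 5.3

Write $T=K-K$. The function $w$ is locally Lipschitz, and the privacy hypothesis gives $\sigma_T(\nabla w)\le w$ almost everywhere. Put $X_{s,\rho}=\{w\ge s\}\cap\rho B$ and $\Phi(\rho)=\Pr[\|W\|\le\rho]$. Let $c$ be the infimum of $\rho P_T(X_{s,\rho})/\operatorname{vol}(X_{s,\rho})$ over those sets with positive volume.

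Apply the coarea formula to $w\mathbf 1_{\rho B}$. Using $\sigma_T\le\Delta\sigma_B$ and $\Phi'(\rho)=\int_{\partial(\rho B)}w\,\sigma_B(\nu)$, we get

$$\frac c\rho\,\Phi(\rho)\le\int_0^\infty P_T(X_{s,\rho})\,ds=\int_{\rho B}\sigma_T(\nabla w)+\int_{\partial(\rho B)}w\,\sigma_T(\nu)\le\Phi(\rho)+\Delta\Phi'(\rho).$$

For $0<\rho<c$, this gives $(\log\Phi)'(\rho)\ge(c-\rho)/(c\Delta)$. Hence $\Phi(\rho)\le e^{-(c-\rho)^2/(2c\Delta)}$. Integration yields $\mathbb E\|W\|\ge c-\sqrt{\pi c\Delta/2}$, and so

$$\sqrt c\le\sqrt{\operatorname{err}(W)}+\sqrt{\pi\Delta/2}.$$

Apply Theorem 5.1 to a set that nearly attains $c$, and use $\sqrt{\pi/2}+\sqrt5<3.5$. ∎

### D.4 Proof of Theorem 5.4

Fix $\theta$. Multiply (4) by $\varepsilon$ and let $\varepsilon\to0$. Theorem 3.4 and (3) give

$$\ell(T^{\rm ar}_\theta)\le\frac12\Bigl(\sqrt{h(K_\theta-K_\theta)}+\sqrt{5\Delta}\Bigr)^2\le\frac12\Bigl(\sqrt{\ell(T^{\rm sw}_\theta)}+3.5\sqrt\Delta\Bigr)^2.$$

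Taking suprema and using (2),

$$\frac12\le\frac{L^{\rm ar}}{L^{\rm sw}}\le\min\Bigl\{1,\ \frac12\bigl(1+3.5\sqrt{\Delta/L^{\rm sw}}\bigr)^2\Bigr\}.$$

By Proposition 4.2, $L^{\rm sw}/\Delta\ge\kappa$. The same proposition shows that $\mathcal E^{\rm ar}_\varepsilon/\mathcal E^{\rm sw}_\varepsilon$ lies between $(1-4\sqrt\varepsilon)$ and $(1-4\sqrt\varepsilon)^{-1}$ times $L^{\rm ar}/L^{\rm sw}$. This proves the first claim.

The left inequality of (1) holds because every $\varepsilon$-DP add-remove estimator is $2\varepsilon$-DP in the swap model. For the right inequality, Proposition 4.2 gives

$$\frac{\mathcal E^{\rm ar}_\varepsilon}{\mathcal E^{\rm sw}_{2\varepsilon}}\le\frac{2L^{\rm ar}}{(1-4\sqrt{2\varepsilon})L^{\rm sw}}\le\frac{\min\{2,(1+3.5\kappa^{-1/2})^2\}}{1-4\sqrt{2\varepsilon}}.$$

For $\varepsilon\le1/64$, this is at most $1+C\sqrt\varepsilon+C\kappa^{-1/2}$. ∎

### D.5 Proof of Proposition 5.5

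Equip $\mathbb R^k\times\mathbb R$ with the norm $\|z\|_\infty+|y|$. Let $Q_b=[-1,1]^k\times[-b,b]$ and $a(b)=\ell(Q_b)$. Consider the mean on $[-1,1]^k\times[0,2b]$ with $\Theta=\{0\}$. Here $T^{\rm ar}_0=Q_{2b}$ and $T^{\rm sw}_0=2Q_b$. By Proposition 4.2, the limiting ratio is $a(2b)/(2a(b))$, and the limit of $\kappa$ is $a(b)/(1+b)$.

**Upper bound on $a(b)$.** Use noise with density proportional to $e^{-\varepsilon(1-\eta)\|z\|_\infty-\varepsilon\eta|y|/b}$. It is $\varepsilon$-private for $Q_b$, and $\|Z\|_\infty$ has a Gamma distribution with shape $k$. Hence $a(b)\le(k+1)/(1-\eta)+\sqrt2\,b/\eta$. Optimizing $\eta$ gives

$$a(b)\le\bigl(\sqrt{k+1}+2^{1/4}\sqrt b\bigr)^2.$$

**Lower bound on $a(b)$.** Let $(Z,Y)\in\mathcal W(Q_b)$ have density $u$, so that $\|\nabla_zu\|_1+b|\partial u/\partial y|\le u$. For $k\ge2$, the bounded field $z/\|z\|_\infty$ has divergence $(k-1)/\|z\|_\infty$. Integration by parts and Jensen's inequality give $\int\|\nabla_zu\|_1\ge(k-1)/\mathbb E\|Z\|_\infty$. With Lemma A.3,

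$$\frac{k-1}{\mathbb E\|Z\|_\infty}+\frac b{2\,\mathbb E|Y|}\le1.$$

The Cauchy–Schwarz inequality yields $a(b)\ge(\sqrt{k-1}+\sqrt{b/2})^2$.

For large $k$, these bounds imply $a(4)/a(1)\ge1+0.44/\sqrt k$. Thus $a(2b)/a(b)\ge1+0.2/\sqrt k$ for some $b\in\{1,2\}$. For both values, $a(b)\sim k$. ∎

## Appendix E. Proofs for Section 6

### E.1 Proofs of Lemma 6.1 and Theorem 6.2

*Lemma 6.1.* Let $\Gamma$ be admissible for $G(T)$. Let $\phi$ be the density of $\Gamma/\sqrt{2\eta}$, and write $|z|_\Sigma^2=z^\top\Sigma^{-1}z$. For a convex combination $\bar t=\sum_ia_it_i$ of points of $T$,

$$\sum_ia_i|z-t_i|_\Sigma^2=|z-\bar t|_\Sigma^2+\sum_ia_i|t_i-\bar t|_\Sigma^2\le|z-\bar t|_\Sigma^2+1.$$

The AM–GM inequality then gives $\phi(z-\bar t)\le e^\eta\sum_ia_i\phi(z-t_i)$. If $Z$ is $\varepsilon$-private for $T$ and independent of $\Gamma$, the density $F$ of $Z+\Gamma/\sqrt{2\eta}$ satisfies

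$$F(z-\bar t)\le e^\eta\sum_ia_iF(z-t_i)\le e^{\varepsilon+\eta}F(z).$$

The triangle inequality for $\operatorname{err}$ finishes the proof. ∎

*Theorem 6.2.* The middle inequality is the standard implication between the models. The upper bound follows from Lemma 4.1 and (4) as $\varepsilon'\uparrow\varepsilon$.

For the lower bound, apply Lemma 3.2 with budget $2\varepsilon$, then Lemma 6.1 with $\eta=2\alpha\varepsilon$, and then Theorem 3.6. For every $\alpha>0$,

$$\mathcal E^{\rm sw}_{2\varepsilon}\ge\frac{H-\sqrt{\pi H\Delta/2}}{2\varepsilon(1+\alpha)}-2\Delta-\frac G{2\sqrt{\alpha\varepsilon}}.$$

With $\alpha=(\varepsilon G^2/H^2)^{1/3}$, this gives

$$\frac{2\varepsilon}H\,\mathcal E^{\rm sw}_{2\varepsilon}\ge1-2\alpha-\sqrt{\frac{\pi\Delta}{2H}}-\frac{4\varepsilon\Delta}H\ge1-4\gamma.$$

If every $S_\theta$ is convex, Theorem 3.6 applies directly and the term $2\alpha$ is absent. ∎

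### E.2 Proof of Corollary 6.3

We work in the Euclidean space of symmetric matrices, whose dimension is $d\le p^2$. If $\theta$ has mean $\mu$ and covariance $V$, then $\psi_\theta(x)=(x-\mu)(x-\mu)^\top-V$. Thus $\Delta\le2p$ and $G\le\sqrt d\,\Delta\le2p^2$. It remains to bound $H$ from below.

Let $T=K_\theta-K_\theta$. For a symmetric matrix $A$, the value $\sigma_T(A)$ is the maximum minus the minimum of $(x-\mu)^\top A(x-\mu)$ on the cube. Split the coordinates into blocks of sizes $a=\lfloor p/2\rfloor$ and $b=\lceil p/2\rceil$. Let $A_{12}$ be the off-diagonal block. For sign vectors $y$ and $z$, let $q(y,z)$ be the value of the quadratic at $x=\frac12(\mathbf 1+(y,z))$. Then

$$q(y,z)+q(-y,-z)-q(y,-z)-q(-y,z)=2\,y^\top A_{12}z.$$

Hence $\sigma_T(A)\ge\max_{y,z}y^\top A_{12}z$. Take $z$ uniformly at random and optimize $y$. The Khintchine and Cauchy–Schwarz inequalities give

$$\sigma_T(A)\ge\frac1{\sqrt{2b}}\sum_{i\le a<j}|A_{ij}|.$$

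Let $u$ be a Lipschitz probability density supported in $B$. The $ab$ entries of the off-diagonal block, multiplied by $\sqrt2$, are orthonormal coordinates $z_l$. If $U$ has density $u$, then $\sum_l\mathbb E|U_l|\le\sqrt{ab}$. By Lemma A.3 and the Cauchy–Schwarz inequality,

$$\int\sigma_T(\nabla u)\ge\frac1{2\sqrt b}\sum_l\int\Bigl|\frac{\partial u}{\partial z_l}\Bigr|\ge\frac1{4\sqrt b}\cdot\frac{(ab)^2}{\sqrt{ab}}=\frac{a^{3/2}b}4.$$

Thus $H=\Omega(p^{5/2})$ and $\gamma=O(p^{-3/4}+(\varepsilon/p)^{1/3})$. Theorem 6.2 at budget $\varepsilon$ gives $\mathcal E^{\rm ar}_\varepsilon=\frac H{2\varepsilon}(1+O(\gamma))$. At budget $\varepsilon/2$, it gives $\mathcal E^{\rm sw}_\varepsilon=\frac H\varepsilon(1+O(\gamma))$. ∎

### E.3 Proof of Proposition 6.4

Put $q=e^{-\varepsilon}$, and let $\Pi$ be the orthogonal projection of $\mathbb R^3$ onto the plane $z_1+z_2+z_3=0$. Define

$$Q(z)=(z_1+z_2+z_3)^2+2q\,|\Pi z|^2.$$

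Equip $(\mathbb R^3)^k$ with the norm whose square is the sum of $Q$ over the $k$ blocks. Let $\mathcal X$ consist of the origin and the standard basis vectors, let $f$ be the mean, and let $\Theta=\{0\}$. Below, $o(1)$ refers to $q\to0$ and is uniform in $k$.

**Swap upper bound.** Let $a=q(1+q)\sqrt{7/6}$ and $b=q\sqrt{6/7}$, so that $ab>q^2$. Define a distribution on $\mathbb Z^3$ by

$$\pi(z)\propto\max_{i\le3}\ a^{\|(z-e_i)_+\|_1}\,b^{\|(z-e_i)_-\|_1}.$$

Draw the blocks independently from $\pi$, and subtract $(1,1,1)/3$ from each. Since $a\le\pi(z+e_j)/\pi(z)\le1/b$, this noise is private for $T^{\rm sw}_0$ with budget $\log(1/(ab))<2\varepsilon$.

The three points $e_i$ have weight $1$. The six points $e_i+e_j$ have weight $a$, and the seven points $e_i-e_j$ have weight $b$. All other points contribute $O(q^2)$ to both mass and loss. Lemma 4.1 gives

$$(\mathcal E^{\rm sw}_{2\varepsilon})^2\le k\Bigl(\frac{4q+6a+7b}3+O(q^2)\Bigr)=kq\Bigl(\frac{4+2\sqrt{42}}3+o(1)\Bigr).$$

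**A lattice inequality.** Consider a triangular lattice with unit sides and any point $y$ in its plane. For a finite set $X$ of lattice points, let $N(X)$ count the unit triangles with a vertex in $X$. We claim that

$$4\sum_{x\in X}|x-y|^2+N(X)\ge\tfrac{17}3|X|. \tag{5}$$

Let $x\in X$ be farthest from $y$. The rest of $X$ lies in an open half-plane bounded by a line through $x$. Hence at least two triangles at $x$ have no other vertex in $X$. If $|x-y|\ge1$, removing $x$ lowers the left side by at least $6$, and we proceed by induction.

Otherwise $X$ lies in the open unit disc around $y$. Take a unit triangle containing $y$. The disc can contain only its vertices and their mirror images across the opposite sides. These three images are at mutual distance $2$, so at most one is in the disc. Thus $X$ is a subset of a rhombus. The left side of (5) is smallest when $y$ is the centroid of $X$, and its values per point are as follows.

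| $X$ | point | adjacent pair | other pair | triangle | other triple | rhombus |
|---|---|---|---|---|---|---|
| value | $6$ | $6$ | $9$ | $17/3$ | $62/9$ | $6$ |

This proves (5).

**Add-remove lower bound.** Each block of a noise that is $\varepsilon$-private for $T^{\rm ar}_0$ is $\varepsilon$-private for $\{\pm e_1,\pm e_2,\pm e_3\}$. It remains so after conditioning on its class modulo $\mathbb Z^3$. To bound $\mathbb EQ$ from below, we may therefore assume that the block has a mass function $\pi$ on a translate of $\mathbb Z^3$, and that $\mathbb EQ\le6q$.

The coordinate sum takes values in $c+\mathbb Z$ with $|c|\le1/2$. It follows that $c=o(1)$ and that the layer with sum $c$ has mass $1-o(1)$. This layer is a triangular lattice. Measuring lengths in units of its side $\sqrt2$, the term $2q|\Pi z|^2$ equals $4q|z-y|^2$ for a fixed point $y$.

The points of the two adjacent layers correspond bijectively to the unit triangles of this lattice. Each such point has loss at least $1-o(1)$. By privacy, its mass is at least $q$ times the largest mass among the vertices of its triangle. Apply (5) to the superlevel sets of $\pi$ on the central layer and integrate over the level. This gives $\mathbb EQ\ge q(17/3-o(1))$. By Lemma 3.2,

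$$(\mathcal E^{\rm ar}_\varepsilon)^2\ge v_\varepsilon(T^{\rm ar}_0)^2\ge kq\bigl(17/3-o(1)\bigr).$$

Since $17/(4+2\sqrt{42})>1.0022>1.001^2$, the stated ratio holds for all large $\varepsilon$. Finally, $T^{\rm sw}_0\supseteq T^{\rm ar}_0$, so the same lower bound holds for $(\mathcal E^{\rm sw}_\varepsilon)^2$. The sensitivity $\Delta$ is bounded in $k$, and therefore $\kappa\to\infty$ as $k\to\infty$. ∎
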